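# Adaptive Gains of an Uncertain Complex Dynamical Network: Node-by-Node Worst-Case Bounds and a Scale-Free Threshold at 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the gains become when an uncertain network is synchronized by the controllers $u_i=-d_ie_i$, $\dot d_i=k_i\|e_i\|^2$. Under linear growth bounds, and in the limit of small initial errors, one cubic equation on the network determines the worst-case increase of every individual gain within a factor of two. The constant two in the upper bound is attained. The result is applied to Chung–Lu scale-free graphs with degree exponent $\tau$, equal adaptation rates and zero initial gains. For $\tau>7/3$, a node whose expected degree is of order $w$ has expected worst-case gain of order $w^{3/4}$ under direct coupling and of order $w$ under diffusive coupling. For $2<\tau<7/3$, the expected worst-case gain grows at least as a power of the network size, even at nodes of bounded expected degree.

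## I. Introduction

Complex networks serve as models of power grids, communication systems and populations of oscillators, and their links are rarely known accurately. Adaptive feedback can synchronize such a network without identifying it. Zhou, Lu and Lü [1] gave each node a gain $d_i$ that grows at a rate proportional to its own squared error, and proved global synchronization under linear growth bounds. They also remarked that this controller makes large ring lattices comparatively easy to synchronize.

The gains never decrease, so the actuator at node $i$ must be able to supply the limit $d_i(\infty)$. The increase of $d_i$ also measures the total squared error at that node. It is therefore natural to ask how large these limits are, and at which nodes they are large. The Lyapunov function of [1] controls only a sum over all nodes. On a ring of $N$ nodes it allows a single gain of order $\sqrt N$.

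The updating law goes back to high-gain adaptive stabilization [2], [3]. For one scalar linear plant, a classical first integral shows that a small initial error makes the gain rise twice as far as necessary. Ioannou [4] and Gavel and Šiljak [5] studied the stability of decentralized adaptive schemes, and Zhang, Wen and Soh [6] obtained transient bounds for backstepping designs. Sun, Rantzer, Li and Robertsson [7] treated diagonal adaptive gains for a broad class of linear systems. They note that a formula for the limits is hard or impossible to give, and their estimate contains an integral of the unknown trajectory [7, Remark 2]. Walsh *et al.* [8] gave auxiliary bounds for related laws on epidemic networks. C. Zhou and Kurths [9] observed power laws in the degree for adaptive coupling weights. We know of no earlier estimate that gives each worst-case gain, on every network, up to an absolute constant.

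Three results are proved below.

1. Under linear growth bounds and for vanishing initial errors, the scalar factor of two holds at every node of every directed network. The worst-case limit of $d_i$ lies between $d_i^*$ and $2d_i^*-d_i(0)$, where $d^*$ comes from a cubic equation. For symmetric bounds, $d^*$ is the point of the closed stability region nearest to the initial gains in a weighted least-squares sense.
2. Consider an irreducible cooperative linear network of scalar nodes, with zero initial gains and positive initial errors. If the coupling is switched on slowly, the law finds $d^*$ up to a deviation proportional to the initial error.
3. On Chung–Lu graphs with equal rates and zero initial gains, the expected average worst-case gain is bounded for $\tau>7/3$ and grows at least as a power of $N$ for $2<\tau<7/3$. Constant gains with bounded expected average suffice for every $\tau>2$, so this transition is caused by the adaptation.

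Several tools are classical. The comparison principle for the cubic equation is that of concave positive operators [10], and the equation itself occurs in the theory of $\ell^p$ matrix norms [11]. Estimating a network through its vector of $L^2$ norms is standard in input–output theory [12]. The weighted logarithmic function in Theorem 3 is of the type used in [13]. The path through layers of increasing degree in Theorem 5 is a familiar device from the study of distances in random graphs [14].

Section II sets up the model and the cubic equation. Section III proves the three results. Section IV works out an example, and Section V concludes.

## II. Preliminaries

Norms are Euclidean, inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

### A. The network model

Consider the network

$$\dot x_i=f(x_i,t)+h_i(x_1,\dots,x_N,t)+u_i,\qquad 1\le i\le N, \tag{1}$$

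where $x_i\in\mathbb R^n$, and $f$ and $h_i$ are continuous and locally Lipschitz in the states. Let $s(t)$, $t\ge0$, solve $\dot s=f(s,t)$, with $h_i(s,\dots,s,t)=0$. Put $e_i=x_i-s$. The controllers and updating laws of [1] are

$$u_i=-d_ie_i,\qquad \dot d_i=k_i\|e_i\|^2,\qquad d_i(0)=d_i^0\ge0, \tag{2}$$

with rates $k_i>0$. The error system is

$$\dot e_i=F_i(e,t)-d_ie_i,\qquad F_i=f(x_i,t)-f(s,t)+h_i. \tag{3}$$

*Hypothesis 1 (H1):* There is a nonnegative matrix $\Gamma=(\gamma_{ij})$ such that, for all $i$, $e$ and $t$,

$$e_i^TF_i(e,t)\le\|e_i\|\sum_j\gamma_{ij}\|e_j\|.$$

The hypotheses of the global theorem in [1] imply H1, after the growth constant of $f$ is added to the diagonal of the coupling bound.

*Definition 1:* Fix the rates and the initial gains. The *worst-case gain* of node $i$ in a class of networks is

$$W_i=\lim_{r\downarrow0}\ \sup\ d_i(\infty),$$

where the supremum is over the networks in the class and the initial errors with $\max_j\|e_j(0)\|\le r$. Until Section III-C, the class consists of all networks satisfying H1 with a given $\Gamma$.

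### B. The reference gains

Consider the equations

$$(d_i^0+k_iz_i^2)\,z_i=(\Gamma z)_i,\qquad 1\le i\le N. \tag{4}$$

A vector $z\ge0$ is a *subsolution* if (4) holds with $\le$, and a *supersolution* if it holds with $\ge$.

*Lemma 1:* Equation (4) has a solution $z^*\ge0$ that lies above every subsolution and below every positive supersolution. It is a limit of positive supersolutions, and it is nondecreasing in $\Gamma$. Put

$$d_i^*=d_i^0+k_i(z_i^*)^2. \tag{5}$$

If $\Gamma$ is symmetric, then $d^*$ is the unique minimizer of $\sum_i(\hat d_i-d_i^0)^2/k_i$ over

$$\mathcal S=\{\hat d:\ \operatorname{diag}(\hat d)-\Gamma\text{ is positive semidefinite}\}.$$

*Proof:* Let $y$ be a subsolution and $z$ a positive supersolution. Suppose that $\lambda=\max_jy_j/z_j>1$, with the maximum attained at $i$. Then

$$(d_i^0+k_i\lambda^2z_i^2)\lambda z_i\le(\Gamma y)_i\le\lambda(\Gamma z)_i\le(d_i^0+k_iz_i^2)\lambda z_i,$$

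which is impossible. Hence $y\le z$.

Large constant vectors are supersolutions, and the componentwise minimum of two supersolutions is a supersolution. The infimum $z^*$ of all positive supersolutions is therefore the limit of a decreasing sequence of them. It is a supersolution and lies above every subsolution.

Suppose that its $i$th inequality is strict. Then $z_i^*>0$, and some $a\in(0,z_i^*)$ satisfies $(d_i^0+k_ia^2)a>(\Gamma z^*)_i$. Take a positive supersolution close to $z^*$ and lower its $i$th entry to $a$. The result is still a positive supersolution, which contradicts the definition of $z^*$. Thus $z^*$ solves (4). It remains a subsolution when $\Gamma$ is increased, and this gives monotonicity.

Now let $\Gamma$ be symmetric. For a positive supersolution $z$ and any $v\in\mathbb R^N$, the inequality $2v_iv_j\le v_i^2z_j/z_i+v_j^2z_i/z_j$ gives

$$v^T\Gamma v\le\sum_i v_i^2\frac{(\Gamma z)_i}{z_i}\le\sum_i(d_i^0+k_iz_i^2)v_i^2.$$

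Letting $z\to z^*$ shows that $d^*\in\mathcal S$. For every $\hat d\in\mathcal S$, (4) and (5) give

$$\sum_i\frac{(\hat d_i-d_i^*)(d_i^*-d_i^0)}{k_i}=(z^*)^T(\operatorname{diag}(\hat d)-\Gamma)z^*\ge0.$$

This characterizes $d^*$ as the projection of $d^0$ onto the convex set $\mathcal S$. ∎

We call $d^*$ the *reference gains*, and write $z^*(\Gamma)$ and $d^*(\Gamma)$ when needed. If $d^0=0$ and the rates are equal, then $d^*$ does not depend on their common value. It can then be computed from $z_i^3=(\Gamma z)_i$ and $d_i^*=z_i^2$.

*Remark 1:* For symmetric $\Gamma$, the set $\mathcal S$ is the closure of the set of constant gains that synchronize every network satisfying H1. In the interior of $\mathcal S$, the function $\sum_i\|e_i\|^2$ decays exponentially. Outside $\mathcal S$, the linear network $F=\Gamma e$ is unstable. Thus $d^*$ is the least-squares choice of a designer who knows $\Gamma$.

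## III. Adaptive gains of an uncertain complex dynamical network

This section first bounds the gains on an arbitrary network. It then treats slowly switched couplings and scale-free networks.

### A. Node-by-node bounds

*Theorem 1:* Suppose that H1 holds. Let $z$ be a positive supersolution of (4), and choose $\varepsilon\ge0$ with $\|e_i(0)\|\le\varepsilon\sqrt{k_i}\,z_i^2$ for all $i$. Then the solution of (2)–(3) exists for all $t\ge0$, $e(t)\to0$, and

$$d_i(\infty)-d_i^0\le\left(1+\sqrt{1+\varepsilon^2}\right)k_iz_i^2,\qquad 1\le i\le N. \tag{6}$$

*Proof:* Since $d_i\ge0$, H1 gives $\frac{d}{dt}\|e\|^2\le2\|\Gamma\|\|e\|^2$. So the solution is global.

Fix $t$ and put $y_i=(\int_0^t\|e_i\|^2)^{1/2}$. By (2),

$$d_i(t)=d_i^0+k_iy_i^2,\qquad\int_0^td_i\|e_i\|^2=d_i^0y_i^2+\tfrac12k_iy_i^4.$$

Multiply (3) by $e_i^T$ and integrate. H1 and the Cauchy–Schwarz inequality yield

$$d_i^0y_i^2+\tfrac12k_iy_i^4\le\tfrac12\|e_i(0)\|^2+y_i(\Gamma y)_i. \tag{7}$$

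Let $\lambda=\max_jy_j^2/z_j^2$, attained at $i$. Then

$$y_i(\Gamma y)_i\le\lambda z_i(\Gamma z)_i\le\lambda(d_i^0z_i^2+k_iz_i^4).$$

Insert this and $y_i^2=\lambda z_i^2$ into (7). The terms containing $d_i^0$ cancel, and division by $k_iz_i^4/2$ leaves

$$\lambda^2\le\varepsilon^2+2\lambda.$$

Hence $\lambda\le1+\sqrt{1+\varepsilon^2}$ for every $t$, which proves (6).

In particular, $\|e\|^2$ is integrable. The first inequality of the proof then gives $\|e(t)\|^2\le\exp(2\|\Gamma\|)\int_{t-1}^t\|e\|^2\to0$. ∎

*Theorem 2:* For every nonnegative $\Gamma$, all positive rates and all $d^0\ge0$,

$$d_i^*\le W_i\le 2d_i^*-d_i^0,\qquad 1\le i\le N. \tag{8}$$

The lower bound already holds for smooth time-invariant networks with $f=0$ and $\|h_i\|\le\sum_j\gamma_{ij}\|e_j\|$. The upper bound is an equality whenever $d_i^*-d_i^0$ is the same for all $i$.

*Proof:* Fix a positive supersolution $z$. As the initial errors tend to zero, one can let $\varepsilon\to0$ in (6). Thus $W_i\le d_i^0+2k_iz_i^2$. Letting $z\to z^*$ proves the upper bound.

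For the remaining claims, take $n=1$, $f=0$ and $s=0$. Put $\delta_i=d_i^*-d_i^0$ and $I=\{i:\delta_i>0\}$. We may assume that $I$ is nonempty. Choose

$$\theta_0\in(0,1),\qquad 0<\mu<(1-\theta_0)\min_{i\in I}\delta_i,\qquad\phi_0>0,$$

and set $\theta(\phi)=(\phi^2-\phi_0^2)/(2\mu)$. For $i\in I$, define

$$\sigma_i(z_i^*\phi)=\frac{d_i^0+\delta_i\theta(\phi)+\mu}{d_i^*}$$

on the interval where $\phi>0$ and $0\le\theta(\phi)\le\theta_0$. These values lie in $(0,1)$, so $\sigma_i$ extends to a smooth function from $\mathbb R$ to $[0,1]$. Put $\sigma_i=0$ for $i\notin I$. The couplings $h_i(x)=\sigma_i(x_i)(\Gamma x)_i$ satisfy the required bound.

Using $(\Gamma z^*)_i=d_i^*z_i^*$, one checks that

$$\phi=\phi_0\exp(\mu t),\qquad e_i=z_i^*\phi,\qquad d_i=d_i^0+\delta_i\theta(\phi)$$

solves (2)–(3) until $\theta$ reaches $\theta_0$. The gains cannot decrease afterwards, so $d_i(\infty)\ge d_i^0+\theta_0\delta_i$ for all $i$. Letting $\phi_0\to0$ and then $\theta_0\to1$ proves the lower bound.

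Finally, suppose that $\delta_i=\delta>0$ for all $i$, and take $h(x)=\Gamma x$. Then $e_i=z_i^*\phi$, $d_i=d_i^0+\delta\theta$ is a solution if

$$\dot\phi=\delta(1-\theta)\phi,\qquad\dot\theta=\phi^2,\qquad\phi(0)=\phi_0,\qquad\theta(0)=0.$$

The quantity $\phi^2+\delta(\theta-1)^2$ is conserved, $\theta\ge0$, and $\phi\to0$ by Theorem 1. Hence $\theta\to1+\sqrt{1+\phi_0^2/\delta}$. This gives equality in (6) and in the upper bound of (8). ∎

*Remark 2:* Let $\Gamma$ be symmetric and let the initial errors tend to zero. The Lyapunov function of [1], centered at $d^*$, gives

$$\sum_i\frac{(d_i(\infty)-d_i^*)^2}{k_i}\le\sum_i\frac{(d_i^0-d_i^*)^2}{k_i}.$$

Theorem 2 shows that this inequality holds term by term. The gains are confined to a box inscribed in the Lyapunov ellipsoid.

*Remark 3:* Let $d^0=0$. The equality case of Theorem 2 occurs when the rates are equal and $\Gamma$ has constant row sums. It also occurs for every nonzero irreducible $\Gamma$ if $k_i=v_i^{-2}$, where $v$ is the Perron vector.

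*Corollary 1:* Suppose that H1 holds, the row sums of $\Gamma$ are at most $L>0$, $k_i=k$, and $\|e_i(0)\|\le R$ for all $i$. Then, for every $N$,

$$d_i(\infty)\le d_i^0+L+\sqrt{L^2+kR^2}.$$

*Proof:* Apply Theorem 1 with $z=\sqrt{L/k}\,\mathbf 1$ and $\varepsilon=\sqrt kR/L$. ∎

*Corollary 2:* For equal rates and $d^0=0$, one has $\max_iW_i\le2\|\Gamma\|N^{1/3}$. The exponent $1/3$ cannot be lowered, even for symmetric $\Gamma$.

*Proof:* By (4) and Hölder's inequality,

$$\sum_i(d_i^*)^3\le\|\Gamma\|^2\sum_id_i^*\le\|\Gamma\|^2N^{2/3}\Big(\sum_i(d_i^*)^3\Big)^{1/3}.$$

The bound now follows from (8). For sharpness, let $A$ be the adjacency matrix of a star and put $\Gamma=I_N+A/\sqrt{N-1}$, so that $\|\Gamma\|=2$. With unit rates, the vector equal to $(N-1)^{1/6}$ at the hub and to $1$ elsewhere is a subsolution. So the hub has $W_i\ge(N-1)^{1/3}$. ∎

*Corollary 3:* Let $d^0=0$, suppose that the row sums $\rho_i$ of $\Gamma$ are positive, and let $k_i=\kappa\rho_i$ for some $\kappa>0$. Then $W_i\le2\rho_i$. If $\Gamma$ is symmetric, then

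$$\sum_iW_i\le2\min_{\hat d\in\mathcal S}\sum_i\hat d_i.$$

*Proof:* The positive vector $\kappa^{-1/2}\mathbf 1$ solves (4), so $d_i^*=\rho_i$. Every $\hat d\in\mathcal S$ satisfies $\sum_i\hat d_i\ge\mathbf 1^T\Gamma\mathbf 1=\sum_i\rho_i$. ∎

### B. Slowly switched couplings

Let $n=1$ and $d^0=0$, and switch on a linear coupling over a time $T$:

$$\dot e_i=\sigma(t)(\Gamma e)_i-d_ie_i,\qquad\sigma(t)=\min\{t/T,1\}. \tag{9}$$

This network satisfies H1. For every nonnegative $\Gamma$, (2) and (9) have the exact solution

$$e(t)=z^*/\sqrt T,\qquad d(t)=(t/T)\,d^*,\qquad 0\le t\le T. \tag{10}$$

For irreducible $\Gamma$, the gains follow this path approximately from every small positive initial error, provided that $T$ is large.

*Theorem 3:* Let $\Gamma$ be nonnegative, nonzero and irreducible, and let $d^0=0$. There are weights $\omega_i>0$, depending only on $\Gamma$ and the rates, with the following property. If $e_i(0)>0$ and $T\ge(z_i^*/e_i(0))^2$ for all $i$, then the solution of (2) and (9) satisfies

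$$\sum_i\omega_i\frac{(d_i(t)-\sigma(t)d_i^*)^2}{k_i}\le2\sum_i\omega_ie_i(0)^2,\qquad t\ge0. \tag{11}$$

For symmetric $\Gamma$, one can take $\omega_i=1$.

*Proof:* A small multiple of the Perron vector is a subsolution, so $z^*>0$. The errors stay positive, because $\dot e_i\ge-d_ie_i$ while $e\ge0$. Put

$$\xi_i=\frac{\sqrt T\,e_i}{z_i^*},\qquad\tilde d_i=d_i-\sigma d_i^*,\qquad g_{ij}=\frac{\gamma_{ij}z_j^*}{z_i^*}.$$

Since $\sum_jg_{ij}=d_i^*$, one has

$$\dot\xi_i=\sigma\sum_jg_{ij}(\xi_j-\xi_i)-\tilde d_i\xi_i,\qquad
\dot{\tilde d}_i=\frac{d_i^*}{T}\begin{cases}\xi_i^2-1,&t<T,\\ \xi_i^2,&t>T.\end{cases}$$

Let $\pi>0$ be an invariant measure of the irreducible Markov chain with jump rates $g_{ij}$, and put $\omega_i=\pi_i/(z_i^*)^2$. For symmetric $\Gamma$, the choice $\pi_i=(z_i^*)^2$ satisfies detailed balance. For every differentiable convex function $\Phi$,

$$\sum_{i,j}\pi_ig_{ij}\Phi'(\xi_i)(\xi_j-\xi_i)\le\sum_{i,j}\pi_ig_{ij}\big(\Phi(\xi_j)-\Phi(\xi_i)\big)=0. \tag{12}$$

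Define

$$V_0=\sum_i\pi_i\Big(\frac{\xi_i^2-1-\ln\xi_i^2}{T}+\frac{\tilde d_i^2}{d_i^*}\Big),\qquad
V_1=\sum_i\pi_i\Big(\frac{\xi_i^2}{T}+\frac{\tilde d_i^2}{d_i^*}\Big).$$

The terms containing $\tilde d_i$ cancel in $\dot V_0$ for $t<T$, and in $\dot V_1$ for $t>T$. By (12), $V_0$ is nonincreasing on $[0,T]$ and $V_1$ is nonincreasing on $[T,\infty)$.

Put $\Pi=\sum_i\pi_i/T$. Since $\xi_i(0)\ge1$, we have $V_0(0)\le\sum_i\omega_ie_i(0)^2-\Pi$. Since $\ln a\le a/2$ for $a>0$, we have $V_1\le2V_0+2\Pi$. Thus $V_1\le2\sum_i\omega_ie_i(0)^2$ on $[0,T]$, and hence for all $t$. The left side of (11) is at most $V_1$. ∎

For symmetric $\Gamma$, the controllers therefore solve the least-squares problem of Lemma 1 to any desired accuracy, although no node knows $\Gamma$.

### C. Scale-free networks

In this subsection $d^0=0$ and the rates are equal, so reference gains are computed with $k_i=1$. Let $G$ be a simple undirected graph with adjacency matrix $A=(a_{ij})$ and degrees $m_i$. Fix $\alpha\ge0$, and assume that the node dynamics satisfy

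$$(x-s)^T\big(f(x,t)-f(s,t)\big)\le\alpha\|x-s\|^2. \tag{13}$$

Two classes of couplings are considered.

*Hypothesis 2 (H2, direct coupling):* $\|h_i\|\le\sum_ja_{ij}\|e_j\|$.

*Hypothesis 3 (H3, diffusive coupling):* $\|h_i\|\le\sum_ja_{ij}\|x_j-x_i\|$.

From now on, $W_i$ is the worst-case gain in the class given by (13) and the chosen hypothesis. It is a function of $G$. Put $q=3/4$ under H2 and $q=1$ under H3.

*Lemma 2:* For every graph, $d_i^*(A)\ge m_i^{3/4}$. Under either H2 or H3,

$$\max\{m_i^q,\ \tfrac12d_i^*(A)\}\le W_i\le2d_i^*\big(A+\operatorname{diag}(\alpha+m_j^q)\big). \tag{14}$$

*Proof:* The vector equal to $m_i^{3/8}$ at $i$, to $m_i^{1/8}$ at its neighbors and to zero elsewhere is a subsolution for $A$. This proves the first claim.

In both classes H1 holds with the matrix on the right of (14), so Theorem 2 gives the upper bound. Under H2, solution (10) with $\Gamma=A$ gives $W_i\ge d_i^*(A)$, which proves the lower bound.

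Under H3, let $B=(b_{jl})$ be the adjacency matrix of a bipartite subgraph of $G$. Take $n=1$, $f=0$, $s=0$ and

$$h_j=\sigma(t)\sum_lb_{jl}(x_j-x_l).$$

Reversing the signs of the errors on one side of the bipartition gives (9) with the matrix $Q=B+\operatorname{diag}(B\mathbf 1)$. By (10), $W_i\ge d_i^*(Q)$.

If $B$ is the star at $i$, the vector equal to $\sqrt{m_i}$ at $i$ and to zero elsewhere is a subsolution for $Q$. Hence $W_i\ge m_i$.

Next put $z=z^*(A)$, and let $B$ be a maximum cut for the edge weights $z_jz_l$. Moving a single node cannot enlarge the cut, so $(Bz)_j\ge\frac12(Az)_j=\frac12z_j^3$ whenever $z_j>0$. Thus $z/\sqrt2$ is a subsolution for $Q$, and $W_i\ge\frac12d_i^*(A)$. ∎

Now let $G$ be the Chung–Lu graph [14] with $N\ge2$ nodes and degree exponent $\tau>2$. Each pair $\{i,j\}$ is an edge, independently of the others, with probability

$$p_{ij}=\min\{1,w_iw_j/N\},\qquad w_i=(N/i)^{1/(\tau-1)}.$$

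Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $N$ or $i$. For each fixed $0\le a<\tau-1$,

$$\sum_jw_j^a\le CN. \tag{15}$$

Together with $1\le w_j\le N$, this gives $w_i/2\le\mathbb Em_i\le Cw_i$.

The main difficulty is that a hub raises the gains of its neighbors, which raise its own gain in turn. The next lemma separates this feedback from the rest of the graph. Put

$$\Gamma=A+\operatorname{diag}(\alpha+w_j^{3/4}+m_j^q),\qquad z=z^*(\Gamma).$$

Fix $i$. Let $\Gamma'$ be defined by the same formula on the graph with node $i$ deleted, keeping the same $w_j$, and put $\zeta=z^*(\Gamma')$. The vector with entries $w_j^{3/8}$ is a subsolution for $\Gamma'$. The extension of $\zeta$ by zero is a subsolution for $\Gamma$. Therefore

$$w_j^{3/8}\le\zeta_j\le z_j,\qquad j\ne i. \tag{16}$$

Sums involving $\zeta$, or the vector $\eta$ below, run over $j\ne i$.

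*Lemma 3:* There is a vector $\eta\ge\mathbf 1$, determined by $\Gamma'$, such that $\sum_j\zeta_j^2\eta_j^2\le4\sum_j\zeta_j^2$ and

$$z_i^2\le C\big(\gamma_{ii}+X^{2/3}+Y^{3/4}\big), \tag{17}$$

where $X=\sum_ja_{ij}\zeta_j$, $Y=\sum_ja_{ij}\eta_j$, and $C$ is an absolute constant.

*Proof:* The nonnegative matrix $P=\operatorname{diag}(\zeta_j^{-2})\Gamma'$ fixes the positive vector $\zeta$, so its spectral radius is one. It is self-adjoint for the inner product $\sum_j\zeta_j^2u_jv_j$, so its norm for this inner product is also one. Define

$$\eta=\sum_{r=0}^\infty2^{-r}P^r\mathbf 1.$$

Then $\eta\ge\mathbf 1$ and the stated norm bound holds. Also $P\eta\le2\eta$, that is, $(\Gamma'\eta)_j\le2\zeta_j^2\eta_j$.

Put $v=\zeta+z_i^{1/3}\eta$. For $j\ne i$,

$$v_j^3\ge\zeta_j^3+3z_i^{1/3}\zeta_j^2\eta_j+z_i\ge(\Gamma'v)_j+z_i.$$

Restoring node $i$ raises each other degree by at most one, so $\gamma_{jj}\le\gamma'_{jj}+1\le2\gamma'_{jj}$. Hence

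$$z_j^3\le2\sum_{l\ne i}\gamma'_{jl}z_l+z_i,\qquad j\ne i.$$

Let $\lambda=\max_{j\ne i}z_j/v_j$. If $\lambda\ge1$, then at a maximizing index

$$\lambda^3v_j^3\le2\lambda(\Gamma'v)_j+z_i\le2\lambda v_j^3.$$

So $\lambda\le\sqrt2$ in every case. The equation at node $i$ now gives

$$z_i^3\le\gamma_{ii}z_i+\sqrt2\,X+\sqrt2\,z_i^{1/3}Y.$$

One of the three terms on the right is at least $z_i^3/3$, and each possibility implies (17). ∎

*Theorem 4:* Let the rates be equal, let $d^0=0$, and assume (13). Suppose that either H2 holds and $\tau\ge7/3$, or H3 holds and $\tau>7/3$. Then there are $c,C>0$, depending only on $\tau$ and $\alpha$, such that on the Chung–Lu graph

$$c\,w_i^q\le\mathbb EW_i\le C\,w_i^q$$

for all $N\ge2$ and all $i$. In particular, $\mathbb E\big(N^{-1}\sum_iW_i\big)$ is bounded in $N$.

*Proof:* The degree $m_i$ is a sum of independent Bernoulli variables, and $\mathbb Em_i\ge w_i/2\ge1/2$. Hence $\mathbb Em_i^2\le3(\mathbb Em_i)^2$. The Paley–Zygmund inequality gives $\mathbb P(m_i\ge w_i/4)\ge1/12$, and the lower bound follows from (14).

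For the upper bound, (14) and monotonicity give $W_i\le2z_i^2$. Put

$$K=\max_j\frac{\mathbb Ez_j^2}{w_j^q},$$

which is finite for each $N$. We estimate the expectations of the three terms in (17). The vectors $\zeta$ and $\eta$ are independent of the edges at $i$.

First, Jensen's inequality gives $\mathbb E\gamma_{ii}\le Cw_i^q$.

Second, by the Cauchy–Schwarz inequality, Lemma 3 and (16),

$$\sum_jw_j\eta_j\le\Big(\sum_j\frac{w_j^2}{\zeta_j^2}\Big)^{1/2}\Big(\sum_j\zeta_j^2\eta_j^2\Big)^{1/2}\le2\Big(\sum_jw_j^{5/4}\Big)^{1/2}\Big(\sum_jz_j^2\Big)^{1/2}.$$

Both $5/4$ and $q$ are less than $\tau-1$. So (15) yields

$$\mathbb EY\le\frac{w_i}{N}\,\mathbb E\sum_jw_j\eta_j\le CK^{1/2}w_i,$$

and therefore $\mathbb EY^{3/4}\le CK^{3/8}w_i^q$.

Third, we show that

$$\mathbb EX^{2/3}\le CK^{1/3}w_i^q. \tag{18}$$

By (16), $\mathbb E\zeta_j^{2/3}\le K^{1/3}w_j^{q/3}$ and $\mathbb E\zeta_j\le K^{1/2}w_j^{q/2}$. If $q=1$ and $\tau>7/3$, subadditivity of the power $2/3$ and (15) give

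$$\mathbb EX^{2/3}\le K^{1/3}\frac{w_i}{N}\sum_jw_j^{4/3}\le CK^{1/3}w_i.$$

If $q=3/4$ and $\tau\ge7/3$, split $X$ at the index $J=N/w_i^4$. Use subadditivity for $j\le J$ and Jensen's inequality for the remaining sum. This gives

$$\mathbb EX^{2/3}\le K^{1/3}\left[\frac{w_i}{N}\sum_{j\le J}w_j^{5/4}+\Big(\frac{w_i}{N}\sum_{j>J}w_j^{11/8}\Big)^{2/3}\right].$$

Since $w_j\le(N/j)^{3/4}$, comparison with integrals gives

$$\frac1N\sum_{j\le J}w_j^{5/4}\le16\Big(\frac JN\Big)^{1/16}=16w_i^{-1/4},$$

$$\frac1N\sum_{j>J}w_j^{11/8}\le33\Big(\frac NJ\Big)^{1/32}=33w_i^{1/8}.$$

These bounds also hold when $J<1$. Both terms in the bracket are thus at most $Cw_i^{3/4}$, which proves (18).

Take expectations in (17), divide by $w_i^q$, and maximize over $i$. The result is

$$K\le C\big(1+K^{1/3}+K^{3/8}\big).$$

Hence $K$ is bounded independently of $N$. ∎

Below $7/3$, the influence of distant hubs reaches the nodes of smallest expected degree.

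*Theorem 5:* Let the rates be equal, let $d^0=0$, and assume (13) and either H2 or H3. Let $2<\tau<7/3$ and

$$0<\beta<1-\frac{\ln3}{\ln(1/(\tau-2))}.$$

There is $c>0$ such that, for all large $N$, every node of the Chung–Lu graph with $w_i<2$ satisfies

$$\mathbb EW_i\ge N^c,\qquad\mathbb P\Big(W_i\ge\exp\big((\ln N)^\beta\big)\Big)\ge c.$$

At least half of the nodes have $w_i<2$.

*Proof:* Put $\nu=\tau-2<1/3$. Choose $b\in(3,1/\nu)$ with $1-\ln3/\ln b>\beta$. Let $M\ge2$ and $\ell\ge1$, put $M_r=M^{b^{r-1}}$, and assume that $M_\ell\le N^{1/4}$. Define the disjoint layers

$$\Lambda_0=\{j:w_j<2\},\qquad\Lambda_r=\{j:M_r\le w_j<2M_r\},\quad1\le r\le\ell.$$

For $a\ge1$, exactly $\lfloor Na^{-1-\nu}\rfloor$ nodes have $w_j\ge a$. Hence $|\Lambda_0|\ge N/2$. Since $NM_r^{-1-\nu}\ge N^{2/3}$, we also have $|\Lambda_r|\ge\frac14NM_r^{-1-\nu}$ for large $N$.

Start at $i\in\Lambda_0$, and repeatedly move to the neighbor of smallest index in the next layer, if there is one. The following estimates concern disjoint sets of edges, so each holds conditionally on the earlier steps.

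- Node $i$ has a neighbor in $\Lambda_1$ with probability at least $1-\exp(-M^{-\nu}/4)\ge M^{-\nu}/8$.
- For $1\le r<\ell$, a given node of $\Lambda_r$ has no neighbor in $\Lambda_{r+1}$ with probability at most $\exp(-M_r^{1-b\nu}/4)$.
- A given node of $\Lambda_\ell$ has on average at least $M_\ell/4$ neighbors in $\Lambda_0\setminus\{i\}$. By Chebyshev's inequality, it has fewer than $M_\ell/8$ of them with probability at most $16/M_\ell$.

Since $b\nu<1$, there is $M_*\ge2$, independent of $\ell$ and $N$, such that the failure probabilities in the last two items sum to at most $1/2$ for $M\ge M_*$. So, with probability at least $M^{-\nu}/16$, a path of length $\ell$ joins $i$ to a node of degree at least $M_\ell/8$.

By Lemma 2, the last node of this path has $d_j^*(A)\ge(M_\ell/8)^{3/4}$. By (4), adjacent nodes satisfy $d_j^*(A)\ge d_l^*(A)^{1/3}$. Applying this inequality $\ell$ times and using (14), we obtain

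$$\mathbb P\Big(W_i\ge\tfrac14M^{(b/3)^{\ell-1}/4}\Big)\ge\frac{M^{-\nu}}{16}. \tag{19}$$

For the first claim, fix $\ell$ with $(b/3)^{\ell-1}\ge4$ and take $M=N^{1/(4b^{\ell-1})}$. Then (19) gives $\mathbb EW_i\ge M^{1-\nu}/64$, which exceeds a positive power of $N$ for large $N$.

For the second claim, take $M=M_*$ and the largest admissible $\ell$. Then $b^{\ell-1}\ge\ln N/(4b\ln M_*)$, so

$$(b/3)^{\ell-1}\ge c\,(\ln N)^{1-\ln3/\ln b}.$$

The exponent on the right exceeds $\beta$, and (19) gives the claim. ∎

*Remark 4:* The proof explains the value $7/3$. One step toward the hubs raises the degree to about the power $1/(\tau-2)$, while one step back takes the cube root of the gain. These effects balance when $\tau-2=1/3$. The threshold differs from the exponent $5/2$ at which the largest adjacency eigenvalue changes its behavior [15].

*Remark 5:* The constant gains $\alpha+2m_i+1$ synchronize both classes and have bounded expected average for every $\tau>2$. Adaptive gains of the same order can be obtained from local information. If node $i$ uses the rate $k_i=1+m_i$, then $\sqrt{\max\{\alpha,2\}}\,\mathbf 1$ is a supersolution for $A+\operatorname{diag}(\alpha+m_j)$. Theorem 2 gives $W_i\le2\max\{\alpha,2\}(1+m_i)$ on every graph, and the transition disappears.

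## IV. An example

This section shows that the exponent $3/4$ already appears in a linear time-invariant network.

Consider a star with hub $1$ and $m$ leaves. Take $n=1$, $F=Ae$, $k_i=1$ and $d^0=0$. Equation (4) gives the reference gain $m^{3/4}$ at the hub and $m^{1/4}$ at each leaf. For $\varepsilon>0$, start the hub at $\varepsilon m^{3/4}$ and each leaf at $\varepsilon m^{1/4}$. All leaves then agree with node $2$, and

$$\dot e_1=me_2-d_1e_1,\qquad\dot e_2=e_1-d_2e_2.$$

It follows that

$$\frac{d}{dt}(e_1^2+d_1^2)=2me_1e_2=m\frac{d}{dt}(e_2^2+d_2^2).$$

Since $e_1(0)^2=me_2(0)^2$ and $e\to0$, we get $d_1(\infty)=\sqrt m\,d_2(\infty)$.

Moreover, $d_1(\infty)d_2(\infty)\ge m$. Otherwise the system with the gains frozen at their limits would have a positive eigenvalue with a positive left eigenvector $v$. The errors are positive and $d(t)\le d(\infty)$, so $v^Te$ would grow, contrary to Theorem 1. Combining these facts with (6) gives

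$$d_1(\infty)=\lambda m^{3/4},\qquad d_2(\infty)=\lambda m^{1/4},\qquad1\le\lambda\le1+\sqrt{1+\varepsilon^2}.$$

The total gain is therefore at least $m^{5/4}$, however small $\varepsilon$ is. The smallest total over $\mathcal S$ is $2m$, attained at $(m,1,\dots,1)$. By Corollary 3, raising the rate of the hub to $m$ brings the worst-case total down to at most $4m$.

*Remark 6:* The observation in [1] about ring lattices can now be quantified. For a Lorenz node with linear part $A_0$ and any $v\in\mathbb R^3$,

$$v^T\big(f(s+v)-f(s)\big)=v^TA_0v-s_3v_1v_2+s_2v_1v_3.$$

So (13) holds globally along every bounded orbit $s$. Let $h_i=p(x_i)-2p(x_{i+1})+p(x_{i+2})$, where $p$ has global Lipschitz constant $L_p$. Corollary 1 applies with $L=\alpha+4L_p$. For equal rates and uniformly bounded initial errors and gains, all gains stay bounded independently of the length of the ring. The quadratic function $p$ simulated in [1] is not globally Lipschitz and is not covered by this remark.

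## V. Conclusions

Under linear growth bounds and for vanishing initial errors, equation (4) determines the worst-case increase of each adaptive gain within a factor of two, and the upper constant is sharp. With equal rates and zero initial gains, this yields degree laws and a transition at exponent $7/3$ on Chung–Lu networks. Choosing the rates $k_i=1+m_i$ removes the transition.

The lower bounds in Theorems 2, 4 and 5 concern the worst admissible coupling, and a particular coupling may produce smaller gains. The exact position of $W_i$ in the interval (8) for a general network, and the diffusive case at $\tau=7/3$, are not determined here.
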